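# Sign patterns with bounded mixed and componentwise condition numbers for the linear least squares problem with equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when the zeros and signs of the data alone force a linear function $\ell^\top x$ of the solution of an equality constrained least squares problem to be well conditioned. The data are real, and their nonzero entries vary independently. Consider any sign pattern that admits the usual rank conditions and on which $\ell^\top x$ is not identically zero. We prove that the componentwise condition number is either unbounded on the pattern or at most $4n$, where $n$ is the number of unknowns, and that $4n$ is best possible. The bounded case occurs exactly when one block of a bordered augmented matrix is sign-nonsingular, which can be decided in polynomial time. In that case $|\ell^\top x|$ can be computed by polynomially many additions, multiplications and divisions of positive numbers, to high relative accuracy in the standard rounding model. This follows from a subtraction-free algorithm for the determinant of an arbitrary sign-nonsingular matrix. We also obtain the corresponding classifications for the mixed condition number and for zero patterns with arbitrary signs.

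## 1 Introduction

For $A\in\mathbb R^{m\times n}$, $C\in\mathbb R^{p\times n}$, $b\in\mathbb R^m$ and $d\in\mathbb R^p$, we consider the equality constrained least squares problem

$$\text{LSE}:\qquad \min_{x\in\mathbb R^n}\|Ax-b\|_2\quad\text{subject to}\quad Cx=d. \tag{1.1}$$

The cases $p=0$ and $m=0$ are allowed. Put

$$F=\begin{bmatrix}C\\A\end{bmatrix},\qquad h=\begin{bmatrix}d\\b\end{bmatrix},\qquad J=\begin{bmatrix}0_p&0\\0&I_m\end{bmatrix}.$$

The rank conditions

$$\operatorname{rank}C=p,\qquad \operatorname{rank}F=n \tag{1.2}$$

hold exactly when the matrix of the augmented system

$$\mathcal A\begin{bmatrix}y\\x\end{bmatrix}:=\begin{bmatrix}J&F\\F^\top&0\end{bmatrix}\begin{bmatrix}y\\x\end{bmatrix}=\begin{bmatrix}h\\0\end{bmatrix} \tag{1.3}$$

is nonsingular. Then $x$ is the unique solution of (1.1), and $y$ consists of the Lagrange multipliers and the residual [6].

Mixed and componentwise condition numbers [13] measure the effect of small relative changes in the individual entries of the data. For least squares they were derived in [7], and for linear functions of the solution in [2]. Diao [11] treated LSE, and related formulas cover indefinite and saddle point problems [23, 1].

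To state the formulas of [11], let $f=\ell^\top x$ and define $z,w$ by $\mathcal A\,[z;-w]=[0;\ell]$. Differentiating (1.3) gives

$$\mathsf df=z^\top(\mathsf dh-\mathsf dF\,x)+y^\top \mathsf dF\,w, \tag{1.4}$$

where the last term comes from the block $F^\top$. The absolute condition number of $f$ and its upper bound are

$$\begin{aligned}K(\ell)&=\sum_{i,j}|F_{ij}|\,|y_iw_j-z_ix_j|+|z|^\top|h|,\\ K^{\rm U}(\ell)&=|z|^\top|F||x|+|y|^\top|F||w|+|z|^\top|h|.\end{aligned} \tag{1.5}$$

The componentwise condition number is $\kappa_c=K(\ell)/|f|$, and its upper bound is $\kappa_c^{\rm U}=K^{\rm U}(\ell)/|f|$. For a matrix $\mathbf L$ with rows $\ell_i^\top$, the componentwise condition number of $\mathbf Lx$ is the maximum of $\kappa_c$ over the rows. The mixed one is $\kappa_\infty^{\rm rel}=\max_iK(\ell_i)/\|\mathbf Lx\|_\infty$.

In the experiments of [11], $\kappa_c$ equals $2$ for every scaling of a sparse test problem, while normwise condition numbers reach $10^{12}$. A formula such as (1.5) detects this behaviour one instance at a time. It does not tell us which sparse problems are well conditioned *whatever the magnitudes of their entries*, or how to solve them accurately.

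In this paper we answer both questions. Prescribe the sign $+$, $-$ or $0$ of each entry of $(F,h)$, and let $\mathcal Q$ be the set of data that have these signs and satisfy (1.2). Assume that $\mathcal Q\ne\emptyset$ and that $f\not\equiv0$ on $\mathcal Q$. Our main results are the following.

1. Either $\kappa_c$ is unbounded on $\mathcal Q$, or $\kappa_c\le\kappa_c^{\rm U}\le4n$ on all of $\mathcal Q$. An explicit criterion, testable in polynomial time, separates the two cases (Theorem 2.6).
2. In the bounded case, $|f|$ can be computed in $O((m+n+p)^4)$ operations without subtractions or comparisons. In the standard model with unit roundoff $u$, the relative error is $O((m+n+p)^3u)$ when this quantity is small, independently of the data (Corollary 2.14).

The closest precedents concern singular values. Demmel and Gragg [9] characterized the zero patterns, and Demmel et al. [10] the sign patterns, that determine all singular values to high relative accuracy; see also the survey [8]. Their conditions make every minor free of cancellation, which is much more than a linear function of $x$ requires. Cheung and Cucker [5] bounded componentwise condition numbers of square systems with any zero pattern on average.

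For square systems, our criterion follows from Cramer's rule and the theory of sign-solvability [4]. For least squares, the denominator is a sum of squares, and cancellation can occur without any change of sign. Indeed, a problem can be least squares sign-solvable in the sense of Shader [20] and still have unbounded $\kappa_c$ (Example 3.3). We do not assume that (1.2) holds for all data with the prescribed signs, a property that is co-NP-complete to decide already for $p=0$ [15].

Our test and our algorithm use the solution of Pólya's permanent problem by Robertson, Seymour and Thomas [19] and McCuaig [17]. Iwata and Kakimura [14] applied it earlier to the maximal minors of rectangular sign patterns. The planar part of the algorithm is close to Propp's generalized domino shuffling [18] and uses exchanges of bidiagonal factors as in Koev [16]. Replacing a piece of a graph by a small equivalent one is a known device for counting matchings [21]. For subtraction-free complexity in general, see [12].

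Section 2 introduces the graph techniques, derives the criterion and constructs the algorithm. Section 3 gives examples, and Section 4 contains concluding remarks.

## 2 Bounded mixed and componentwise condition numbers for LSE

In this section we first isolate the part of the data on which $f$ depends. We then show that cancellation anywhere in this part makes $\kappa_c$ unbounded. Finally we compute $f$ accurately when there is no such cancellation.

### 2.1 Graph techniques

The *graph* of a matrix has a vertex for each row and each column, and an edge for each nonzero entry. A *term* of a square matrix is a nonzero signed term in the expansion of its determinant. Terms correspond to perfect matchings. A matrix is *sign-nonsingular* (SNS) if it has a term and all its terms have the same sign.

We use the following standard facts [3]. A matrix of order $\nu$ has no term exactly when it has an $s\times t$ zero submatrix with $s+t=\nu+1$. A matrix with a term can be permuted to block triangular form with *fully indecomposable* diagonal blocks. In such a block, deleting any row and any column leaves a matrix with a term, or the empty matrix. The blocks are unique up to permutations. Once a perfect matching is placed on the diagonal, they correspond to the strong components of the digraph of the matrix.

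A matrix of order $\nu\ge3$ is a *brace* if deleting any two rows and any two columns leaves a matrix with a term. Equivalently, it has no $s\times t$ zero submatrix with $s,t\ge1$ and $s+t=\nu-1$.

**Theorem 2.1** ([19, 17]). *Sign-nonsingularity can be tested in polynomial time. The graph of an SNS brace is planar, or is the Heawood graph (with $\nu=7$), or has at least three components after some two rows and two columns are deleted.*

The second statement comes from the construction of all Pfaffian braces other than the Heawood graph from planar braces by trisums. The four deleted vertices are those of the last trisum.

We return to LSE. For a positive diagonal matrix $D$, replacing $(F,\ell)$ by $(FD,D\ell)$ changes none of $f$, $K$ and $K^{\rm U}$. Thus our questions depend only on the signs of $\ell$, and in the proofs we may also vary the magnitudes of its entries.

A *base* is a set $I$ of $n$ rows of $F$ that contains all rows of $C$ and for which the submatrix $F_I$ has a term. Let $F'$ have the same signs as $F$, and define

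$$\mathcal B_\sigma=\begin{bmatrix}J&F&h\\F'^\top&0&0\\0&\ell^\top&-\sigma\end{bmatrix}. \tag{2.1}$$

For $F'=F$ we have $\det\mathcal B_\sigma=-(\sigma+f)\det\mathcal A$. The next lemma is a form of Jacobi's classical representation of least squares solutions.

**Lemma 2.2.** *With sums over all bases,*

$$\det\mathcal B_\sigma=(-1)^n\sum_I\det F'_I\,\det\begin{bmatrix}F_I&h_I\\\ell^\top&-\sigma\end{bmatrix},\qquad \det\mathcal A=(-1)^n\sum_I(\det F_I)^2. \tag{2.2}$$

*Expanding the first sum gives each term of $\mathcal B_\sigma$ exactly once.*

*Proof.* Replace $J$ by an invertible diagonal matrix. Its Schur complement in (2.1) is

$$\begin{bmatrix}-F'^\top J^{-1}&0\\0&1\end{bmatrix}\begin{bmatrix}F&h\\\ell^\top&-\sigma\end{bmatrix}.$$

The Cauchy–Binet formula gives the first sum over all $n$-sets $I$, with weights $\prod_{i\notin I}J_{ii}$. Now let $J$ tend to its actual value. Comparing coefficients of $\sigma$ gives the second identity. On each side of the first identity, distinct terms are distinct monomials in $F,F',h,\ell,\sigma$, which proves the last claim. $\square$

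In particular, (1.2) implies that a base exists. For $\sigma\ne0$ the corner entry of $\mathcal B_\sigma$ then lies on a term, and hence in a fully indecomposable diagonal block.

**Definition 2.3.** This block, written as

$$\mathcal C_\sigma=\begin{bmatrix}\mathcal A_0&h_0\\\ell_0^\top&-\sigma\end{bmatrix},$$

is the *core*. The *reduced problem* keeps the rows of $[F\ h]$ and the columns of $[F;\ell^\top]$ whose rows and columns in (2.1) belong to the core. A problem is *reduced* if all of them are kept.

The other diagonal blocks contribute to $\det\mathcal B_\sigma$ a factor independent of $\sigma$. Therefore

$$f=-\det\mathcal C_0/\det\mathcal A_0\qquad\text{when }F'=F. \tag{2.3}$$

To describe the core, choose a base $I$ and a perfect matching of $F_I$, which matches column $j$ to row $\mu(j)$. The rows outside $I$ are called *free*; they are rows of $A$. System (1.3) becomes

$$\begin{aligned}
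x_j&=F_{\mu(j)j}^{-1}\Big(h_{\mu(j)}-\sum_{k\ne j}F_{\mu(j)k}x_k-J_{\mu(j)\mu(j)}y_{\mu(j)}\Big),\\
y_i&=h_i-\sum_kF_{ik}x_k\qquad(i\text{ free}),\\
y_{\mu(j)}&=-F_{\mu(j)j}^{-1}\sum_{i\ne\mu(j)}F_{ij}y_i .
\end{aligned} \tag{2.4}$$

Let $\Gamma$ be the digraph whose nodes are the unknowns and one further node $*$. It has an arc $v\to v'$ if $v$ occurs in the formula for $v'$, an arc $*\to v'$ if a nonzero entry of $h$ occurs there, and an arc $x_j\to*$ if $\ell_j\ne0$. Up to reversal, $\Gamma$ is the digraph of $\mathcal B_\sigma$ with a perfect matching on the diagonal. So the core corresponds to the strong component of $*$, for every choice of $I$ and $\mu$.

The following lemma shows that identifying $F'$ with $F$ does not cancel the influence of any part of the core.

**Lemma 2.4.** *Suppose that a base exists, and regard the nonzero entries of $F,h,\ell$ as indeterminates.*

(i) *If $x_j$ belongs to the core, then $\partial f/\partial F_{\mu(j)j}\not\equiv0$. In particular, $f\equiv0$ exactly when the core has order one.*

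(ii) *The reduced problem has a base, and has the same core and the same function $f$ as the original problem.*

*Proof.* (i) If the unmatched entries of $F$ are set to zero, the iteration matrix in (2.4) is nilpotent, with arcs $y_{\mu(j)}\to x_j$ only. For small unmatched entries its Neumann series therefore converges absolutely. It expresses $f$ as a sum over the walks from $*$ to $*$ that avoid $*$ in between. A walk with $k$ arcs between unknowns contributes $(-1)^k$ times a Laurent monomial. Matched entries occur in it only with negative exponents.

We claim that the monomial determines $k$. Each of the $k$ arcs either carries one unmatched entry of $F$ or has the form $y_{\mu(j)}\to x_j$. A walk can enter the set of nodes $y_{\mu(j)}$ only from a free node $y_i$, and must enter it after each visit to a free node. It can leave this set only by an arc $y_{\mu(j)}\to x_j$. So the number of these arcs equals the number of visits to free nodes. Each such visit uses two entries from a free row of $[F\ h]$, and these entries occur on no other arcs. Hence

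$$k=\text{degree in the unmatched entries of }F+\tfrac12\big(\text{degree in the free rows of }[F\ h]\big).$$

Thus no walks cancel. If $x_j$ is in the core, some walk visits it, and the monomial of that walk contains $F_{\mu(j)j}$ to a negative power. This proves the first claim. A core of order greater than one contains some $x_j$, and a core of order one gives $f\equiv0$ by (2.3).

(ii) Suppose that $y_{\mu(j)}$ is in the core. A closed walk through this node and $*$ contains a segment

$$y_i\to y_{\mu(j_1)}\to\dots\to y_{\mu(j_s)}\to x_{j_s},\qquad i\text{ free},\quad j\in\{j_1,\dots,j_s\}.$$

The same entries of $F$ give the arcs $x_{j_s}\to\dots\to x_{j_1}\to y_i$. So $x_j$ is in the core as well.

The reduced problem keeps column $j$ and row $\mu(j)$ when $x_j$ is in the core, and a free row $i$ when $y_i$ is in the core. Thus $\mu$ restricts to a matching of a base. The digraph of the reduced problem is an induced subgraph of $\Gamma$, and we have just seen that it contains the whole strong component of $*$. The core is therefore unchanged, and so is $f$ by (2.3). $\square$

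### 2.2 Deriving the criterion via graph techniques

From now on $\mathcal Q\neq\emptyset$. Write $a$ for the vector of nonzero entries of $(F,h)$. We say that $f$ is *uniformly determined* if for every $\eta>0$ there is an $\varepsilon>0$ such that

$$a,a'\in\mathcal Q,\quad |a'-a|\le\varepsilon|a|\quad\Longrightarrow\quad |f(a')-f(a)|\le\eta|f(a)|. \tag{2.5}$$

The main step is to turn cancellation in one minor into a failure of (2.5). We do this by adding a large singular matrix supported on a cycle. In the limit, the cycle acts as a single entry that is infinitely sensitive to the data.

**Lemma 2.5.** *If the problem is reduced and $f$ is uniformly determined, then $F_I$ is SNS for every base $I$.*

*Proof.* Suppose that $F_I$ has two terms of opposite signs. Their matchings differ by disjoint alternating cycles. Switching these one at a time, we find a matching $\mu$ and a single alternating cycle whose switch changes the sign. Let $S$ be the columns and $R=\mu(S)$ the rows of this cycle.

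Let $B$ have the size of $F$, with entries $\operatorname{sign}F_{ij}$ on the cycle and zeros elsewhere. Its $R\times S$ block has two terms, and they cancel. Each row and column of the block has two nonzero entries along the cycle. Hence its right and left null spaces are spanned by vectors $v$ and $g$ without zero components. Extend these vectors by zeros, and scale $g$ so that $g^\top Jg\in\{0,1\}$.

Let $V$ have the columns $v$ and $e_j$, $j\notin S$. Let $U$ have the columns $g$ and $e_i$, $i\notin R$. Then

$$\hat F=U^\top FV,\qquad \hat h=U^\top h,\qquad \hat\ell=V^\top\ell,\qquad \hat J=U^\top JU$$

define a contracted LSE problem, because $\hat J$ is diagonal with entries $0$ and $1$. Denote its augmented matrix by $\hat{\mathcal A}$ and its linear function by $\hat f$.

The contracted entries are linear combinations, with nonzero coefficients, of disjoint groups of original entries. As $(F,h,\ell)$ ranges over its sign class, they fill an open set in the space of data with the contracted zero pattern.

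The matching $\mu$ induces a matching of a base of this pattern, in which $\gamma=g^\top Fv$ is a matched entry. The corresponding digraph arises from $\Gamma$ by identifying the nodes $x_j$, $j\in S$, identifying the nodes $y_i$, $i\in R$, and discarding loops. The nodes $x_j$ lie in the core, so the merged node does too. By Lemma 2.4(i), $\partial\hat f/\partial\gamma\not\equiv0$.

Changing one entry on the cycle changes only $\gamma$. We can therefore choose $h$, $\ell$, $F^{(1)}$ and $F^{(2)}$ with the prescribed signs so that:

- $F^{(1)}$ and $F^{(2)}$ differ in just one entry, which lies on the cycle;
- both contracted augmented matrices are nonsingular;
- $\hat f^{(1)}\ne\hat f^{(2)}$.

For $t>0$, the matrices $F^{(k)}+tB$ have the prescribed signs, and their componentwise relative distance is $O(1/t)$. Their augmented matrices are $\mathcal A^{(k)}+t\mathcal E$, where

$$\mathcal E=\begin{bmatrix}0&B\\B^\top&0\end{bmatrix}.$$

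The columns of $W=\operatorname{diag}(U,V)$ form a basis of $\ker\mathcal E$, and $W^\top\mathcal A^{(k)}W=\hat{\mathcal A}^{(k)}$. Since $\mathcal E$ is symmetric, it is invertible on $(\ker\mathcal E)^\perp$. Block inversion shows that $\mathcal A^{(k)}+t\mathcal E$ is nonsingular for large $t$, and that

$$(\mathcal A^{(k)}+t\mathcal E)^{-1}\longrightarrow W(\hat{\mathcal A}^{(k)})^{-1}W^\top\qquad(t\to\infty).$$

The two values of $f$ thus tend to $\hat f^{(1)}\ne\hat f^{(2)}$, contrary to (2.5). $\square$

We can now state the classification.

**Theorem 2.6.** *Suppose that $f\not\equiv0$ on $\mathcal Q$. The following statements are equivalent.*

(a) *$\kappa_c$ is bounded on the set of points of $\mathcal Q$ where $f\ne0$.*

(b) *$f$ is uniformly determined.*

(c) *The core $\mathcal C_\sigma$ is SNS for $\sigma=1$ or for $\sigma=-1$.*

(d) *On $\mathcal Q$ we have $f=\sigma P_1/P_2$, where $\sigma=\pm1$ and $P_1,P_2$ are polynomials in $|a|$ of degree at most $2n$ with positive coefficients.*

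(e) *$f$ has no zero on $\mathcal Q$, and $\kappa_c\le\kappa_c^{\rm U}\le4n$ on $\mathcal Q$.*

*Whether they hold can be decided in polynomial time from the signs of $A,C,b,d,\ell$.*

*Proof.* (c) $\Rightarrow$ (d), (e). All terms of $\det\mathcal C_\sigma=\det\mathcal C_0-\sigma\det\mathcal A_0$ have the same sign. Hence

$$\Phi(F,F',h):=-\frac{\det\mathcal C_0}{\det\mathcal A_0}=\sigma\,\frac{\operatorname{per}|\mathcal C_0|}{\operatorname{per}|\mathcal A_0|}, \tag{2.6}$$

where per denotes the permanent. A term contains at most $n$ entries of $F'$, since these lie in $n$ rows of (2.1). It also contains at most $n$ entries of $[F\ h]$. Indeed, the entries of $F$ lie in $n$ columns, and a term that uses $h$ spends one of these columns on $\ell$. So both permanents have degree at most $2n$ in $(F,F',h)$. Setting $F'=F$ gives (d).

A polynomial $P$ of degree at most $2n$ with positive coefficients satisfies $\sum_s|t_s\,\partial P/\partial t_s|\le2nP$ for $t>0$. By (1.4) and (1.5), $K^{\rm U}(\ell)$ is the sum of $|t\,\partial\Phi/\partial t|$ over all nonzero entries $t$ of $(F,F',h)$, evaluated at $F'=F$. It is therefore at most $4n|f|$, which proves (e).

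The same inequality for polynomials gives (d) $\Rightarrow$ (a), and (e) $\Rightarrow$ (a) is immediate.

(a) $\Rightarrow$ (b). Let $\beta$ bound $\kappa_c$. By density and continuity, $K(\ell)\le\beta|f|$ on all of $\mathcal Q$. Take $a,a'\in\mathcal Q$ with $|a'-a|\le\varepsilon|a|$ and $\varepsilon\le1/2$. The rational function $\varphi(t)=f(a+t(a'-a))$ satisfies $|\varphi'|\le2\varepsilon\beta|\varphi|$ at all but finitely many points of $[0,1]$. Unless $\varphi\equiv0$, it has no zero or pole there, since its logarithmic derivative is bounded. Integration gives

$$|f(a')-f(a)|\le(e^{2\varepsilon\beta}-1)|f(a)|.$$

(b) $\Rightarrow$ (c). We first check that (b) passes to the reduced problem. Take two sets of reduced data that satisfy the rank conditions. Complete both in the same way, giving the deleted matched entries modulus $1$ and the other deleted nonzero entries modulus $t$. At $t=0$, each augmented matrix is a direct sum of the reduced one and nonsingular blocks of orders one and two. So both completions lie in $\mathcal Q$ for small $t>0$, and by Lemma 2.4(ii) the values of $f$ are unchanged. We may thus assume that the problem is reduced.

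By Lemma 2.5 and (2.2), $\mathcal A$ is now nonsingular for all data with the prescribed signs, so $\mathcal Q$ is convex. The zero set of $f$ is closed in $\mathcal Q$, and it is open by (2.5). It is therefore empty, and $f$ has a constant sign $\sigma$.

Fix a base $I$. Multiply the rows of $[F\ h]$ outside $I$ by $t$, and let $t\downarrow0$. Then $x\to F_I^{-1}h_I$, so $\sigma\ell^\top F_I^{-1}h_I\ge0$. Equivalently,

$$-\sigma\,\operatorname{sign}(\det F_I)\,\det\begin{bmatrix}F_I&h_I\\\ell^\top&0\end{bmatrix}\ge0$$

for all magnitudes of the entries. The sign of $\det F_I$ is constant. Any term of the last determinant dominates when the entries outside it are small, so each term has the sign $-\sigma\operatorname{sign}(\det F_I)$. The further terms that appear when the corner is $-\sigma$ have this sign too.

By Lemma 2.2, all terms of $\mathcal B_\sigma$ have the sign $(-1)^{n+1}\sigma$. Thus $\mathcal B_\sigma$ is SNS, and so is its diagonal block $\mathcal C_\sigma$.

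Finally, the core is found by computing a perfect matching and strong components, and (c) is tested by Theorem 2.1. $\square$

Statement (d) also controls large perturbations. If $a,a'\in\mathcal Q$ and $|a'-a|\le\varepsilon|a|$ with $\varepsilon<1$, it gives

$$\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{2n}\le\frac{f(a')}{f(a)}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^{2n}. \tag{2.7}$$

**Remark.** Taking $m=0$ and $p=n$ shows that every fully indecomposable sign pattern of order at least two occurs as a core, up to the sign of one entry. Criterion (c) therefore involves sign-nonsingularity in its full generality.

The componentwise condition number of $\mathbf Lx$ is handled row by row. We next treat the mixed condition number.

**Corollary 2.7.** *Suppose that $\mathcal J=\{j:\mathbf Le_j\ne0,\ x_j\not\equiv0\text{ on }\mathcal Q\}$ is nonempty. If some $x_j$ with $j\in\mathcal J$ is not uniformly determined, then $\kappa_\infty^{\rm rel}$ is unbounded on $\mathcal Q$. Otherwise let $\sigma_j$ be the sign of $x_j$, and put*

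$$\theta=\sup\frac{\|\,|\mathbf L||\xi|\,\|_\infty}{\|\mathbf L\xi\|_\infty},$$

*taken over the vectors $\xi$ supported on $\mathcal J$ with $\sigma_j\xi_j>0$ for $j\in\mathcal J$ and $\mathbf L\xi\ne0$. Then*

$$\theta\le\sup_{\mathcal Q}\kappa_\infty^{\rm rel}\le4n\,\theta .$$

*The number $\theta$ is finite exactly when $0\notin\operatorname{conv}\{\sigma_j\mathbf Le_j:j\in\mathcal J\}$. If $\mathbf L$ selects components, then $\theta=1$.*

*Proof.* For fixed data, $K$ is a seminorm in $\ell$, and $K(e_j)=0$ if $x_j\equiv0$. Replacing $F$ by $FD^{-1}$ has the same effect on $\kappa_\infty^{\rm rel}$ as replacing $\mathbf L$ by $\mathbf LD$. Letting $D\to e_je_j^\top$ shows that $\sup\kappa_\infty^{\rm rel}\ge K(e_j)/|x_j|$ for $j\in\mathcal J$. This proves the first claim.

In the remaining case, Theorem 2.6 gives $K(\ell_i)\le4n|\ell_i|^\top|x|$. On the other hand, $F^\top y=0$ and $F^\top z=\ell$ imply

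$$\sum_iF_{ij}(y_iw_j-z_ix_j)=-\ell_jx_j,$$

so $K(\ell)\ge|\ell|^\top|x|$ for every $\ell$. By column scaling, $(x_j)_{j\in\mathcal J}$ takes all values with the signs $\sigma_j$. The two bounds follow. The criterion for $\theta<\infty$ follows by normalizing $\|\xi\|_1=1$ and using compactness of the closed simplex. $\square$

When only the zeros are prescribed, the answer is an analogue of the theorem of Demmel and Gragg [9].

**Corollary 2.8.** *Fix a zero pattern of $(F,h)$ that admits (1.2) and on which $f\not\equiv0$. Then $\kappa_c$ is bounded over all signs and magnitudes if and only if the graph of*

$$\begin{bmatrix}F&h\\\ell^\top&0\end{bmatrix},$$

*formed for the reduced problem, has no cycle.*

*Proof.* Suppose there is no cycle. Each base then has a single term. If $\ell^\top F_I^{-1}h_I\ne0$, it is a quotient of two terms whose matchings differ exactly on the unique path from the column $h$ to the row $\ell^\top$. It therefore equals a signed Laurent monomial $\pi$ that does not depend on $I$. By (2.2),

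$$f=\pi\,{\sum_I}'(\det F_I)^2\Big/\sum_I(\det F_I)^2,$$

where the first sum runs over some of the bases. Both sums have positive coefficients, so $\kappa_c$ is bounded.

For the converse we use a known fact [4]: two SNS sign patterns with the same fully indecomposable graph differ only by row and column signs. To see this, note that their entrywise product has the same product on every perfect matching. Place a matching on the diagonal and make it positive by row signs. All directed cycles are then positive, and strong connectivity gives the off-diagonal signs the form $s_is_j$.

In particular, the product of the signs along any cycle of the graph is the same in both patterns. A cycle in the stated graph lies in the core and avoids both the corner and $F'^\top$. Reversing the sign of one entry of $[F\ h]$ on it reverses this product. So (c) fails for at least one of the two sign patterns. $\square$

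The signs of the right-hand side can also be left free. Perturbing $h$ alone contributes $|z|^\top|h|$ to $K(\ell)$. The next result decides when perturbing $A$ and $C$ is never essentially worse.

**Corollary 2.9.** *Fix a sign pattern of $F$ that admits (1.2). The following statements are equivalent.*

(i) *There is a constant $\beta$ such that $K(\ell)\le\beta|z|^\top|h|$ for all real $h$ and all $F$ that have these signs and satisfy (1.2).*

(ii) *For every $i$, the pattern with $h=e_i$ has $f\equiv0$ or satisfies (c).*

*In that case one can take $\beta=4n$. Both statements hold when $\ell=e_k$ and the graph of $F$ is a forest.*

*Proof.* We have $f=z^\top h$, so $|z|^\top|h|=|f|$ when $h$ is a multiple of $e_i$. For fixed $F$ and $\ell$, the quantity $K(\ell)$ is a seminorm in $h$. The equivalence and the constant now follow from Theorem 2.6. The last claim follows from Corollary 2.8, because $h=e_i$ and $\ell=e_k$ only attach two leaves to the forest. $\square$

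### 2.3 Accurate computation

Formula (2.6) contains no subtraction, but it may have exponentially many terms. In this subsection we evaluate it in polynomially many operations, still without subtraction.

A *program* is a straight-line program that applies $+$, $\times$ and $/$ to positive variables and the constant $1$. Its *length* is the number of operations. We use the standard model without underflow or overflow: each result is multiplied by some $1+\delta$ with $|\delta|\le u<1$. A program has *error $E$* if the ratio of the computed to the exact output always lies between $(1-u)^E$ and $(1-u)^{-E}$.

For a square matrix $H$ with a term, let $Z(H)=\operatorname{per}|H|$, viewed as a polynomial in the moduli of the nonzero entries. If $H$ is SNS, then $Z(H)=|\det H|$.

We begin with a leading-term device that is also used in [18].

**Lemma 2.10.** *Let a program compute a polynomial $P$ with positive coefficients. Substitute $t\epsilon^k$ for each variable, where $t$ is a variable or $1$ and $k$ is an integer. Then the lowest-order coefficient in $\epsilon$ has a program of no greater length and error. Variables may also be set to zero, provided the result is not identically zero.*

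*Proof.* As $\epsilon\downarrow0$, each intermediate result has the form $c\,\epsilon^k(1+o(1))$, with $c>0$ and with $k$ independent of the values of the variables. Perform the operations on the coefficients $c$, replacing a sum of operands of different orders by its dominant operand. A rounded run of the new program is a limit of rescaled rounded runs of the old one, with $\delta=0$ in the omitted additions. The error bound is therefore inherited. A zero is obtained by taking $k$ large. $\square$

**Lemma 2.11.** *If $H$ has order $\nu$, has a term and has a planar graph, then $Z(H)$ has a program of length and error $O(\nu^3)$.*

*Proof.* We first evaluate a minor of a product of bidiagonal matrices, and then encode $Z(H)$ in such a minor.

*Step 1.* An upper or lower *factor at $i$* is the identity of order $2\nu$ with its block in positions $i,i+1$ replaced by

$$\begin{bmatrix}\alpha&\gamma\\0&\beta\end{bmatrix}\quad\text{or}\quad\begin{bmatrix}\alpha'&0\\\gamma'&\beta'\end{bmatrix}.$$

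Consider a product of such factors, with independent positive entries and with $O(\nu)$ factors at each $i$. Let $\Delta$ be its leading principal minor of order $\nu$.

By the Cauchy–Binet formula, $\Delta$ is a sum over *histories* of $\nu$ particles on the sites $1,\dots,2\nu$. The particles occupy distinct sites, and they start and end on $\{1,\dots,\nu\}$. An upper factor may leave them in place, with a weight $\alpha$ if $i$ is occupied and a weight $\beta$ if $i+1$ is occupied. Alternatively, it may move a particle from $i$ to an empty site $i+1$, with weight $\gamma$. A lower factor acts likewise in the opposite direction. Thus $\Delta$ has positive coefficients and degree at most one in each variable.

An upper factor at $i$ followed by a lower factor at $j$ can be exchanged with it as follows.

- If $|i-j|\ge2$, they commute.
- If $j=i+1$, replace $\gamma$ by $\gamma\alpha'$ and $\gamma'$ by $\gamma'/\beta$.
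- If $j=i-1$, replace $\gamma$ by $\gamma/\beta'$ and $\gamma'$ by $\alpha\gamma'$.
- If $j=i$, put $\rho=\alpha\alpha'+\gamma\gamma'$ and use

$$\begin{bmatrix}\alpha&\gamma\\0&\beta\end{bmatrix}\begin{bmatrix}\alpha'&0\\\gamma'&\beta'\end{bmatrix}=\begin{bmatrix}1&0\\\beta\gamma'/\rho&1\end{bmatrix}\begin{bmatrix}\rho&\gamma\beta'\\0&\alpha\alpha'\beta\beta'/\rho\end{bmatrix}.$$

Move all lower factors to the left. Each pair is exchanged at most once, and only $O(\nu^3)$ pairs have $|i-j|\le1$. Afterwards, $\Delta$ is the product of the first $\nu$ diagonal entries of all factors, which takes $O(\nu^2)$ multiplications.

A rounded exchange is an exact exchange of the current factors, followed by changes of at most six entries by factors $(1-u)^{\pm O(1)}$. At every stage the minor has positive coefficients and degree at most one in each entry. So each exchange changes it by a factor $(1-u)^{\pm O(1)}$, and the total error is $O(\nu^3)$.

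*Step 2.* Every planar graph has a visibility representation, computable in linear time [22]. Its vertices are disjoint horizontal segments, and each edge is a vertical segment that meets only the segments of its two ends. Number the vertices by height and order the edges by abscissa, breaking ties arbitrarily. If a vertex lies strictly between the ends of an edge $e$ in this numbering, then its own edges all precede $e$ or all follow $e$.

Identify the vertices with the sites. We shall represent a perfect matching by starting with particles on the row vertices and transferring one particle along each matching edge, in the order of the edges. When $e$ is reached, each site strictly between its ends is in a known *expected state*. If its edges follow $e$, a row vertex is occupied and a column vertex is empty. If they precede $e$, the reverse holds.

We use two special kinds of factor. A *step* has diagonal entries $1$. A *test* of a site is diagonal, with entry $\epsilon^{-1}$ at that site if it should be occupied, $\epsilon$ if it should be empty, and $1$ elsewhere. If some history passes all tests, the lowest-order coefficient of $\Delta$ is the total weight of the histories that do.

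For an edge $e$ from row vertex $i$ to column vertex $j$, take one step for each pair of consecutive sites from $i$ to $j$, directed towards $j$. Give one step the variable of $e$ as its weight, and give the others weight $1$. At an intermediate site expected to be empty, put the entering step before the leaving step. At one expected to be occupied, use the opposite order. These requirements are consistent, because an oriented path has no directed cycle. Test all intermediate sites before and after this group of steps.

In a history that passes the tests, each intermediate site is entered as often as it is left. So either all steps of the group are used or none is. Using all of them is possible exactly when $i$ is occupied and $j$ is empty. The net effect is then to empty $i$ and fill $j$.

Concatenate the groups in the order of the edges. Before them, put steps that carry the particles from $\{1,\dots,\nu\}$ to the row vertices, the last particle first, followed by tests of all sites. After them, test that exactly the column vertices are occupied, and put steps that carry the particles back. All these additional steps have weight $1$. All must be used, since each changes the sum of the occupied sites by one in the required direction.

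The histories that pass all tests now correspond bijectively, with the same weights, to the perfect matchings. A planar bipartite graph on $2\nu$ vertices has at most $4\nu$ edges, so there are $O(\nu)$ factors at each $i$. Step 1 and Lemma 2.10 complete the proof. $\square$

**Lemma 2.12.** *If $H$ is an SNS brace of order $\nu$, then $Z(H)$ has a program of length and error $O(\nu^3)$.*

*Proof.* For $\nu\le7$, sum the terms. For planar graphs, use Lemma 2.11. In the remaining case, Theorem 2.1 gives rows $r_1,r_2$ and columns $c_1,c_2$ whose deletion splits the graph into three nonempty parts with no edges between them. What remains has a perfect matching, so we can write

$$H=\begin{bmatrix}H_1&&&X_1\\&H_2&&X_2\\&&H_3&X_3\\Y_1&Y_2&Y_3&H_0\end{bmatrix}.$$

Here $H_0$ has order two, and $H_1,H_2,H_3$ are square and have terms. Let $H_1$ have the smallest order $s$, so that $\nu-2\ge3s$.

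For $k=1,2,3$ and $i,j=1,2$, put

$$H_k^{ij}=\begin{bmatrix}H_k&X_ke_j\\e_i^\top Y_k&0\end{bmatrix}.$$

Each of these matrices has a term. Indeed, delete $c_1$, $c_2$, $r_{3-i}$ and a row of $H_k$ from $H$. A perfect matching of the remainder must join $r_i$ to a column $c$ of $H_k$. Now delete $r_1$, $r_2$, $c_{3-j}$ and $c$ instead. A perfect matching of the remainder joins the rows of $H_k$ to its other columns and to $c_j$. Add the edge $r_ic$.

Let $\{k,l,q\}=\{1,2,3\}$. Keep only the entries of $H$ that belong to $H_k^{ij}$, $H_l^{3-i,3-j}$ and $H_q$. The result has a term, and its terms are terms of $H$. Hence these three matrices are SNS.

By changing row signs, make $\det H$ and all $\det H_k$, $k\ge1$, positive. Put $S_k=-Y_kH_k^{-1}X_k$. Then $(S_k)_{ij}=\det H_k^{ij}/\det H_k$, and

$$\det H=\det H_1\det H_2\det H_3\,\det(H_0+S_1+S_2+S_3).$$

Applied to the matrices obtained above by keeping only some entries, this identity gives

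$$(S_k)_{11}(S_l)_{22}>0>(S_k)_{12}(S_l)_{21}\qquad(k\ne l).$$

Since there are three parts, any two of them can be compared with the third. So $S_1,S_2,S_3$ have the same sign pattern $\Sigma$, and $\Sigma_{11}\Sigma_{22}>0>\Sigma_{12}\Sigma_{21}$. A nonzero entry $(H_0)_{ij}$ also has the sign $\Sigma_{ij}$. To see this, keep only that entry, $H_1^{3-i,3-j}$, $H_2$ and $H_3$.

Replace $H_0$ by a full block with signs $\Sigma$. Form $H'$ by then deleting the first part, and $H''$ by deleting the second and third parts. We claim that both are SNS braces.

- A term that uses two entries of the new block is positive, by the inequalities for $\Sigma$.
- A term that uses none extends to a term of $H$ by terms of the deleted matrices $H_k$, so it is positive.
- In a term that uses only the entry $(i,j)$, substitute $(S_k)_{ij}$ for that entry, where $k$ is a deleted part. Multiplication by the determinants of the deleted parts gives a sum of terms of $H$. So this term is positive too.

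For the brace property, delete two rows and two columns of $H'$ or $H''$, and take a perfect matching of $H$ without them. It joins equally many of the rows $r_i$ and columns $c_j$ to the deleted parts. Match these vertices to each other in the new block. This proves the claim.

Eliminating $H_1$ now gives $Z(H)=Z(H_1)Z(H')$, where the new block of $H'$ has the moduli

$$|(H_0+S_1)_{ij}|=|(H_0)_{ij}|+Z(H_1^{ij})/Z(H_1).$$

The five polynomials $Z(H_1)$ and $Z(H_1^{ij})$ arise from $Z(H'')$ by setting variables to $0$ or $1$, so Lemma 2.10 applies. Moreover, $Z(H')$ has total degree at most two in the new block. Thus both the length and the error satisfy

$$T(H)\le5\,T(H'')+T(H')+9.$$

The orders of $H''$ and $H'$ are $s+2$ and $\nu-s$. Since $\nu-2\ge3s$,

$$5s^3+(\nu-2-s)^3\le(\nu-2)^3-14s^3 .$$

Induction gives $T(H)\le c(\nu-2)^3$ with an absolute constant $c$. $\square$

**Theorem 2.13.** *For every SNS pattern $H$ of order $\nu$, the function $|\det H|$ has a subtraction-free program of length $O(\nu^4)$ and error $O(\nu^3)$. The program can be constructed from the pattern in polynomial time.*

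*Proof.* The polynomial $Z$ is the product of its values on the diagonal blocks. We may therefore assume that $H$ is fully indecomposable, that $\nu\ge3$, and, by Lemma 2.12, that $H$ is not a brace. After permutations,

$$H=\begin{bmatrix}X&0\\G&Y\end{bmatrix},\qquad X\in\mathbb R^{s\times(s+1)},\quad Y\in\mathbb R^{(t+1)\times t}, \tag{2.8}$$

with $s,t\ge1$ and $s+t=\nu-1$. Let $X^{(j)}$ be $X$ without column $j$, and let $Y_{(i)}$ be $Y$ without row $i$. All these matrices have terms, by full indecomposability. Every term of $H$ uses exactly one entry of $G$, so

$$Z(H)=\sum_i q_i\,Z(Y_{(i)}),\qquad q_i=\sum_j|G_{ij}|\,Z(X^{(j)}). \tag{2.9}$$

If $G_{ij}\neq0$, then both $X^{(j)}$ and $Y_{(i)}$ are SNS.

Form $H'$ by appending to $X$ a row supported on the nonzero columns of $G$. Form $H''$ by appending to $Y$ a column supported on the nonzero rows of $G$. By cofactor expansion, the new entries can be signed so that $H'$ and $H''$ are SNS.

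We can arrange that $H'$ is a brace or has order two. Otherwise it has an $s'\times t'$ zero submatrix with $s',t'\ge1$ and $s'+t'=s$. If this submatrix avoids the new row, then $s'$ rows of $H$ vanish outside $s'+1$ columns. If it meets the new row, then $t'$ columns of $H$ vanish outside $t'+1$ rows. In either case $H$ or $H^\top$ has the form (2.8) with a smaller $s$, and we repeat the argument.

Each $Z(X^{(j)})$ needed in (2.9) is obtained from $Z(H')$ by setting the new row to $e_j^\top$. By Lemmas 2.10 and 2.12, all the $q_i$ can be computed in $O(s^4+s\nu)$ operations, each with error $O(s^3)$.

By (2.9), it remains to evaluate $Z(H'')$ with the moduli $q_i$ in the new column. This polynomial is linear and homogeneous in the $q_i$, so their errors add only $O(s^3)$ to the total. The order of $H''$ is $\nu-s$. Over the whole recursion the values of $s$ sum to at most $\nu$, which gives the stated length and error.

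The zero submatrices are found by matching algorithms, and the separating sets of Lemma 2.12 by enumerating sets of four vertices. The exponents in Lemma 2.10 have polynomially many bits. Hence the construction takes polynomial time. $\square$

**Corollary 2.14.** *Suppose that $f\not\equiv0$ on $\mathcal Q$, and put $\nu=m+n+p+1$. If the statements of Theorem 2.6 hold, then one can construct in polynomial time a subtraction-free program of length $O(\nu^4)$ that computes $|f|$ on $\mathcal Q$ from the moduli of the nonzero entries of $A,C,b,d,\ell$. With the sign $\sigma$ attached, the computed value $\tilde f$ satisfies*

$$(1-u)^{c\nu^3}\le\tilde f/f\le(1-u)^{-c\nu^3},$$

*where $c$ is an absolute constant. This remains true if the data are rounded first.*

*If the statements fail, then no algorithm whose input carries arbitrary relative errors of size $u$ has a relative error that tends to zero with $u$ uniformly on $\mathcal Q$.*

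*Proof.* Under (c), the matrices $\mathcal C_0$ and $\mathcal A_0$ are SNS. Apply Theorem 2.13 to both and use (2.6). Rounding of the data is covered by (2.7). For the last claim, the same input can represent any two problems within relative distance $u$. A uniformly accurate algorithm would therefore imply (2.5). $\square$

## 3 Examples

The following examples are calculated exactly. They illustrate the criterion and show that the constant $4n$ cannot be improved.

**Example 3.1.** In the test problem of [11], the nonzero matrix entries are $a_{11},a_{32},a_{73},a_{94},c_{12},c_{21}$. For each $\ell=e_j$ the core has order two, and (2.3) gives

$$x_1=d_2/c_{21},\qquad x_2=d_1/c_{12},\qquad x_3=b_7/a_{73},\qquad x_4=b_9/a_{94}.$$

So the value $\kappa_c=2$ reported there holds on the entire pattern.

**Example 3.2.** Take $p=0$ and the $2n$ equations

$$\alpha_0x_1\approx b_1,\qquad \alpha_jx_j-\beta_jx_{j+1}\approx0\quad(1\le j<n),\qquad g_jx_j\approx0\quad(1\le j\le n),$$

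with positive parameters. The matrix $A^\top A$ is tridiagonal, and

$$x_n=\frac{\alpha_0b_1\prod_{j=1}^{n-1}\alpha_j\beta_j}{\det(A^\top A)}.$$

The graph is a tree, so $\kappa_c\le4n$ by Corollary 2.8 and Theorem 2.6. Let all $g_j$ tend to infinity. The derivative of $\log x_n$ with respect to the logarithm of each of the $2n$ parameters in the numerator tends to $1$. With respect to each $\log g_j$ it tends to $-2$. Hence $\sup\kappa_c=4n$ for every $n$.

**Example 3.3.** Take $p=0$ and

$$A=\begin{bmatrix}a_{11}&0\\a_{21}&a_{22}\\a_{31}&a_{32}\end{bmatrix},\qquad b=\begin{bmatrix}b_1\\0\\0\end{bmatrix}.$$

With $\rho=a_{22}^2+a_{32}^2$,

$$x_1=\frac{a_{11}b_1\rho}{a_{11}^2\rho+(a_{21}a_{32}-a_{22}a_{31})^2},\qquad x_2=-\frac{a_{21}a_{22}+a_{31}a_{32}}{\rho}\,x_1 .$$

If all the named entries are positive, then $A$ always has full rank and $x_1>0>x_2$. Now put $a_{11}=b_1=1$, $a_{21}=t+s$ and $a_{22}=a_{31}=a_{32}=t$. Then $x_1=2/(2+s^2)$, and at $s=1$ its condition number is at least $2(t+1)/3$. Thus full rank and fixed signs of the solution do not imply a bounded condition number. This is the mechanism of Lemma 2.5.

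If instead $a_{32}<0$, then $x_1$ satisfies (d), while $x_2$ changes sign. One pattern can therefore have both kinds of components.

**Example 3.4.** Let $B_1,\dots,B_s$ be nonnegative, possibly rectangular, bidiagonal matrices, and let $D_2,\dots,D_s$ be positive diagonal matrices. Minimize $\|B_1x^{(1)}-b_1e_1\|_2$ subject to

$$D_kx^{(k-1)}=B_kx^{(k)},\qquad k=2,\dots,s.$$

Suppose that $T=B_1D_2^{-1}B_2\cdots D_s^{-1}B_s$ has full column rank. Then

$$x^{(s)}_j=(-1)^{j+1}b_1\,\frac{\sum_{I\ni1}\det T_I\,\det T^{(j)}_{I\setminus\{1\}}}{\sum_I(\det T_I)^2},$$

where $I$ runs over the row sets of maximal minors and $T^{(j)}$ omits column $j$. By the Cauchy–Binet formula, all minors of $T$ are Laurent polynomials with nonnegative coefficients. Every component of $x^{(s)}$ that is not identically zero therefore satisfies (a). For alternating upper and lower factors the graph is a lattice, so the bounded case extends well beyond forests.

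## 4 Concluding Remarks

We have classified the sign patterns on which a nonzero linear function of the LSE solution has a bounded componentwise condition number. On these patterns the condition number and the upper bound of [11] are at most $4n$, and a subtraction-free algorithm of polynomial length attains high relative accuracy. On all other patterns, rounding the data already rules out uniform relative accuracy.

The classification assumes that the nonzero entries vary independently. It does not cover classes in which some nonzero entries are fixed or tied together. We have not determined the exact supremum of $\kappa_c$ for each bounded pattern, and we do not know whether the operation count in Theorem 2.13 can be made cubic.
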